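# Random Splitting Trees for Differentially Private Approximate CDFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\varepsilon$-differentially private release of the cumulative distribution function (CDF) of $N$ samples on $K$ bins. The best level-uniform tree of Rameshwar, Tandon and Sharma has squared $\ell_2$-error about $2.81\,K(\log K)^3/(N\varepsilon)^2$, and recent matrix factorizations lower the constant to about $0.853$. We give an explicit mechanism, running in near-linear time, whose constant is $1/4$. Its noise is generated by a random ternary splitting process, for which both the density and the second moments can be computed exactly. We also prove that every Laplace matrix mechanism has constant at least $3/\pi^2>0.303$. Hence no choice of tree, privacy budgets and unbiased linear post-processing with independent Laplace noise can match the new mechanism. For continual counting over $K$ steps, our mechanism has mean and maximum squared error $(0.0209+o(1))(\log_2K)^3/\varepsilon^2$ or less, against the published constants $0.0710$ and $0.0778$.

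## I. Introduction

Releasing cumulative counts is one of the basic tasks of differential privacy (DP) [2]. The standard solution is the binary tree mechanism [3], [4], whose error can be reduced by larger branching factors [5] and by combining redundant estimates [6]. Rameshwar, Tandon and Sharma [1] optimized over *level-uniform* trees. With real branching factors of at least $3$, they showed that equal branching factors $\beta$ and equal budgets are optimal, with squared $\ell_2$-error
$$\frac{4(\beta-1)}{(\log\beta)^3}\cdot\frac{K(\log K)^3}{N^2\varepsilon^2}$$
[1, Thm. IV.3]. The first factor, which we call the *leading constant*, is smallest near $\beta=17$.

Other progress has been made on the closely related problem of continual counting. Andersson, Pagh, Steiner and Torkamani [7] combined wide trees with subtraction. Arkhipov and Kalinin [8] obtained the best published constants that we know of, by lifting numerically optimized factorizations to large dimensions. All these constructions are Laplace matrix mechanisms [9]. The cubic power of the logarithm is necessary for that class [10], and Harrison and Leeman [11] showed that it is necessary for every pure-DP continual counting mechanism with fixed $\varepsilon\le1$. What remains to be improved is therefore the leading constant.

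We first bound the leading constant of all Laplace matrix mechanisms from below, and then construct a mechanism that goes below this bound. The table lists the constants for CDF release. The entry for [8] includes the factor $4$ that arises because replacing a sample changes two bins.

| Mechanism | Leading constant |
|---|---|
| Optimal level-uniform tree [1] | $\approx2.81$ |
| Refined tree [1, Lemma IV.4], best $\beta$ | $\approx1.31$ |
| Factorization of [8] | $\approx0.853$ |
| Any Laplace matrix mechanism (Theorem III.1) | $\ge3/\pi^2\approx0.304$ |
| **Splitting-tree mechanism (Theorem IV.2)** | $\le\mathbf{1/4}$ |

A conventional tree divides its privacy budget among interval lengths. Our mechanism divides it among the *amplitudes* of the oscillations of the noise. As in the exponential and $K$-norm mechanisms [12], [13], privacy follows from a Lipschitz bound on the log-density. Our log-density is an integral of truncated variations, which are known functionals in probability theory [14]. Read backwards in time, our sampler repeatedly erases the smallest oscillation of a path. That operation underlies the work of Neveu and Pitman on Brownian extrema [15] and the renormalization of random walks by Le Doussal, Monthus and Fisher [16]. The contribution here is the noise distribution built from these tools, together with its exact analysis.

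## II. Notation and Preliminaries

### A. Notation

We write $[K]=\{1,\dots,K\}$ and use $\log$ for the natural logarithm. Throughout, $K\ge3$ and $L:=\log K$. Asymptotic notation refers to $K\to\infty$ unless stated otherwise, and is uniform in $N$, $\varepsilon$ and the data. The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. The average of the entries of a vector $z$ is $\operatorname{av}(z)$.

### B. Problem Formulation

We use the model of [1]. A dataset $\mathcal D$ consists of a public number $N$ of samples, each in one of $K$ ordered bins. Let $c_j$ be the count of bin $j$, and let $\overline c_j=\sum_{a\le j}c_a$. The approximate CDF is $\mathbf F=\overline{\mathbf c}/N$. The squared $\ell_2$-error of an estimate $\widehat{\mathbf F}$ is
$$E_2(\widehat{\mathbf F})=\mathbb E\,\|\widehat{\mathbf F}-\mathbf F\|_2^2 .$$

### C. Differential Privacy

Two datasets are neighbours if they differ in one sample. Their vectors $\overline{\mathbf c}$ then differ by plus or minus the indicator of an interval. A mechanism is $\varepsilon$-DP if passing to a neighbour changes the probability of every output event by a factor of at most $e^\varepsilon$. This property survives post-processing and data-independent mixing. The next standard fact follows by comparing densities.

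**Lemma II.1.** *Let $\eta\in\mathbb R^n$ have density proportional to $e^{-\Psi}$, and let $g$ map datasets to $\mathbb R^n$. Suppose that $|\Psi(z+g(\mathcal D)-g(\mathcal D'))-\Psi(z)|\le\varepsilon$ for all $z$ and all neighbours $\mathcal D,\mathcal D'$. Then $g(\mathcal D)+\eta$ is $\varepsilon$-DP.*

## III. Laplace Matrix Mechanisms for DP CDF Release

We begin with the class against which our mechanism will be compared.

**Definition III.1.** Let $R\in\mathbb R^{d\times K}$, $A\in\mathbb R^{K\times d}$ and $\gamma\in\mathbb R^K$ satisfy
$$(AR)_{ja}+\gamma_j=\mathbf 1\{a\le j\}\qquad(a,j\in[K]).\tag{1}$$
Let $\Delta=\max_{a,b}\sum_i|R_{ia}-R_{ib}|$ be the sensitivity of $R\mathbf c$. The associated *Laplace matrix mechanism* outputs
$$\mathbf F^{\rm mat}=\frac1N A(R\mathbf c+\xi)+\gamma,\qquad \xi_i\overset{\text{i.i.d.}}\sim\mathrm{Lap}(\Delta/\varepsilon).$$

Condition (1) expresses unbiasedness, and $\gamma$ allows the use of the public value $N$. Unequal budgets correspond to rescaled rows of $R$. The class thus contains all Laplace tree mechanisms, level-uniform or not, with any unbiased linear post-processing. Their error is
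$$E_2(\mathbf F^{\rm mat})=\frac{2\Delta^2\|A\|_F^2}{N^2\varepsilon^2},\tag{2}$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Theorem III.1.** *Uniformly over all $d,R,A,\gamma$,*
$$E_2(\mathbf F^{\rm mat})\ge\left(\frac3{\pi^2}-o(1)\right)\frac{K(\log K)^3}{N^2\varepsilon^2}.$$

The proof is in the Appendix. The order of growth was known for continual counting [10]. What matters here is that the constant exceeds $1/4$.

## IV. Splitting-Tree DP CDFs Under the $\ell_2$-Error

### A. The Splitting Process

A *zigzag* is a real sequence $y=(y_0,\dots,y_k)$, $k\ge0$, whose steps are alternately labelled up and down. Up steps are nonnegative and down steps are nonpositive. The interval between $y_{r-1}$ and $y_r$ is the $r$th *segment*, and its length is its *height*. If $k\ge1$, the labels make each entry, including the two ends, either a *peak* or a *valley*.

**Definition IV.1.** Fix $W>0$. The *splitting process* $(y(t))_{0\le t\le W}$ starts with $y_0=0$. With probability $1/3$ it has no segments. For each $k\ge1$, each of the two labellings with $k$ segments has probability $2^{-k}/3$, and the heights are independent exponential variables of rate $2$. The process then evolves by three rules.

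1. *Growth.* Peaks rise and valleys fall at speed $1/2$. A zigzag with no segments stays still.
2. *Splitting.* Each segment splits at a rate equal to its height. A uniform point $u$ of the segment is chosen, and two copies of $u$ are inserted between its endpoints. This gives three segments, the middle one having height zero and the opposite label.
3. *Sprouting.* Each end entry is duplicated at rate $1$, which adds a segment of height zero. If there are no segments, then an up segment and a down segment are each created at rate $1$ instead.

At time $W$, place an independent unit-intensity Poisson process on each segment, and insert its points between the endpoints in monotone order. The resulting sequence $z=(z_1,\dots,z_n)$, of random length $n$, is the *output*.

Each initial or sprouted segment is thus the root of a random ternary tree. Let $k(t)$ be the number of segments at time $t$, and let $S(t)$ be their total height. Every height is at most $S(0)+W$. Given $y(0)$, the count $k(t)$ is therefore dominated by a linear birth process, so it does not explode and has finite moments of all orders.

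### B. The Density of the Output

For $w\ge0$, define the *truncated variation* of a finite sequence by
$$T_w(z)=\max_{p\ge0,\ i_0<\dots<i_p}\ \sum_{r=1}^p\big(|z_{i_r}-z_{i_{r-1}}|-w\big).$$
We call $(i_0,\dots,i_p)$ a *chain*. The quantity $T_0$ is the total variation. Applying the triangle inequality to each chain gives
$$|T_w(z+\delta)-T_w(z)|\le T_0(\delta).\tag{3}$$

**Lemma IV.1.** *The output satisfies $T_{W-t}(z)=S(t)$ for all $0\le t\le W$.*

*Proof.* First, $T_w$ is unchanged when an entry is duplicated. Indeed, a chain that uses the new copy can use the old one instead, or drop the new one if it uses both. Inserting a value lying between its two neighbours also leaves $T_w$ unchanged. The sum along any chain is convex in the inserted value, so it is largest when that value duplicates a neighbour. Hence splitting, sprouting and the final insertions all preserve $T_w$.

Next, we claim that for a zigzag with at least one segment, $T_w$ is the maximum of
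$$\sum_{r=1}^p(\text{peak value}-\text{valley value}-w)\tag{4}$$
over chains that alternate between peaks and valleys. Here the $r$th term refers to the entries $i_{r-1}$ and $i_r$.

Clearly (4) is at most $T_w$. For the converse, by continuity we may assume that $w$ and all heights are positive. Take an optimal chain; if $p=0$ there is nothing to prove. Its steps strictly alternate in sign, since otherwise dropping an entry would gain $w$. Suppose that an entry higher than its chain neighbours were a valley. An adjacent peak would be higher still, hence not in the chain, and substituting it would increase the sum. So every such entry is a peak. Likewise, every entry lower than its chain neighbours is a valley. This proves the claim.

Growth for a time $\tau$ adds $\tau$ to every peak–valley difference. Thus $T_{w+\tau}(y(t+\tau))=T_w(y(t))$ between jumps, and this is trivial when there are no segments. Combining the two parts gives $T_{W-t}(z)=T_0(y(t))=S(t)$. ∎

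Now define
$$V(z)=T_0(z)+\int_0^WT_w(z)\,dw+2\,T_W(z).$$
This function is even and depends only on the increments of $z$. By (3),
$$|V(z+\delta)-V(z)|\le(W+3)\,T_0(\delta).\tag{5}$$

**Theorem IV.1.** *Conditionally on its length $n$, the increments of the output have density proportional to $e^{-V(z)}$ on $\mathbb R^{n-1}$.*

*Proof.* Describe a history of the process by discrete data and continuous coordinates. The discrete data are the initial labels, the ordered list of jumps (which segment splits or which sprout appears), and the number of Poisson points on each final segment. The continuous coordinates are the initial heights, the jump times, and the positions of the splits and of the ordered Poisson points. Positions are measured from the start of the relevant segment.

The initial state has density $\frac13e^{-2S(0)}$. Every split has intensity $1$ per unit of time and position, every sprout has rate $1$, and the total jump rate is $S(t)+2$. The ordered Poisson points have density $e^{-S(W)}$. For any discrete data, the density of the history is therefore
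$$\frac13\exp\left(-2S(0)-\int_0^W(S(t)+2)\,dt-S(W)\right)=\frac{e^{-2W}}3\,e^{-V(z)},\tag{6}$$
where the equality is Lemma IV.1. It remains to show that the map from histories to increments is, up to null sets, a bijection that preserves Lebesgue measure. We construct its inverse.

Given nonzero increments, group them into maximal runs of equal sign. The runs must be the final segments, and their interior entries must be the Poisson points. Passing from the increments of a run to its height and the positions of these points is a linear map of determinant $\pm1$.

Now run time backwards. Suppose that the heights at time $t$ are $\zeta_1,\dots,\zeta_k>0$, with a unique minimum $\zeta_r$. All heights decrease at unit speed.

- If $\zeta_r>t$, there is no earlier jump, and the initial heights are $\zeta_i-t$.
- If $\zeta_r<t$, the previous jump occurred at time $t-\zeta_r$ and created segment $r$. The other heights at that time were $\zeta_i'=\zeta_i-\zeta_r$. If $r\in\{1,k\}$, the jump was a sprout. Otherwise it was a split of a segment of height $\zeta'_{r-1}+\zeta'_{r+1}$ at position $\zeta'_{r-1}$.

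In the second case we undo the jump and repeat, stopping if no segment remains. For fixed $t$, each step is an affine change of coordinates of determinant $\pm1$. The composite map is therefore piecewise affine with determinant $\pm1$. Ties occur only on finitely many hyperplanes, so almost every increment vector comes from exactly one history. Hence (6) is also the joint density of the length and the increments. ∎

### C. The Moments of the Output

**Lemma IV.2.** *As $W\to\infty$,*
$$\mathbb E\,n=\Theta(e^{\sqrt2W}),\qquad \mathbb E\,n^2=O(e^{2\sqrt2W}),\qquad \frac{\mathbb E\sum_{i\le n}z_i^2}{\mathbb E\,n}=\frac W{4\sqrt2}+O(1).$$

*Proof.* For a polynomial $\psi$, define the following, where the sums run over the segments $[a,b]$ of $y(t)$:
$$S_\psi=\sum\int_a^b\psi(u)\,du,\qquad P_\psi=\sum\frac{\psi(a)+\psi(b)}2,\qquad D_\psi=\psi(y_0)+\psi(y_k).$$
Jumps leave $S_\psi$ unchanged, and growth gives it derivative $P_\psi$. Growth gives $P_\psi$ the derivative $\frac14\sum(\psi'(b)-\psi'(a))=\frac14S_{\psi''}$. A split at $u$ adds $2\psi(u)$ to $P_\psi$, and a sprout at $u$ adds $\psi(u)$. By Dynkin's formula,
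$$\frac{d^2}{dt^2}\mathbb ES_\psi=2\,\mathbb ES_\psi+\frac14\mathbb ES_{\psi''}+\mathbb ED_\psi.\tag{7}$$

To justify this for $\psi=1$ and $\psi(u)=u^2$, first condition on $y(0)$. Then $k(t)$ has all moments, and every entry is at most $S(0)+t/2$ in absolute value. The resulting linear equations have initial values and forcing terms bounded by polynomials in $k(0)$ and $S(0)$. These variables have all moments, so we may average over $y(0)$.

Let $s_0(t)$ and $s_2(t)$ denote $\mathbb ES_\psi$ for these two choices of $\psi$. Equation (7) gives
$$s_0''=2s_0+2,\qquad s_2''=2s_2+\tfrac12s_0+O(1+t^2).$$
We have $s_0(0)=2/3$ and $s_0'(0)=\mathbb Ek(0)=4/3$. With $\kappa=(5+2\sqrt2)/6$, it follows that
$$s_0=\kappa e^{\sqrt2t}+O(1),\qquad s_0'=\sqrt2\,\kappa e^{\sqrt2t}+O(1).$$
Variation of constants, with kernel $\sinh(\sqrt2(t-u))/\sqrt2$, then yields
$$s_2=\kappa e^{\sqrt2t}\left(\frac t{4\sqrt2}+O(1)\right),\qquad s_2'=\sqrt2\,\kappa e^{\sqrt2t}\left(\frac t{4\sqrt2}+O(1)\right).$$

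The sum of $\psi$ over the entries of $y(W)$ is $P_\psi+D_\psi/2$. The Poisson points contribute $S_\psi$ in conditional expectation. Consequently,
$$\mathbb E\,n=s_0(W)+s_0'(W)+1,\qquad \mathbb E\sum_iz_i^2=s_2(W)+s_2'(W)+O(1+W^2).$$
This proves the first and third assertions.

For the second, let $X=k+\sqrt2(S+1)$. It has drift $\sqrt2k$, jumps by $2$ at rate $S$, and jumps by $1$ at rate $2$. With the same justification as for (7),
$$\frac d{dt}\mathbb EX^2=2\sqrt2\,\mathbb EX^2+4s_0+2,$$
so $\mathbb EX(W)^2=O(e^{2\sqrt2W})$. Given $y(W)$, the length $n$ is $k+1$ plus a Poisson variable of mean $S$. Hence $\mathbb E\,n^2\le\mathbb EX(W)^2+s_0(W)$. ∎

### D. The Mechanism

The output has random length, so we take the noise from a random window of $K$ consecutive entries.

**Definition IV.2.** Set
$$W=\frac{L+\log L}{\sqrt2},\qquad M=\lceil KL^2\rceil,\qquad \lambda=\frac{2W+7}\varepsilon .$$
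The *splitting-tree mechanism* $\mathbf F^{\rm split}$ proceeds as follows.

1. Draw an output $(z_1,\dots,z_n)$ and an independent uniform $U\in\{0,\dots,M-1\}$. Accept if $U+K\le n$, and otherwise redraw both.
2. Draw an independent $\xi\sim\mathrm{Lap}(1)$, and put $\eta_i=z_i-\operatorname{av}(z)+\xi$ for $i\in[n]$.
3. Release $F^{\rm split}_j=(\overline c_j+\lambda\eta_{U+j})/N$ for $j\in[K]$.

**Proposition IV.1.** *For all $K\ge3$, $N\ge1$ and $\varepsilon>0$, the mechanism $\mathbf F^{\rm split}$ is $\varepsilon$-DP and unbiased.*

*Proof.* Condition on the accepted pair $(n,U)$, whose law does not depend on the data. Acceptance depends only on this pair. A vector is determined linearly by its increments and its average, so Theorem IV.1 shows that $\eta$ has density proportional to $e^{-\Psi}$ on $\mathbb R^n$, where
$$\Psi(\eta)=V(\eta)+|\operatorname{av}(\eta)|.$$
Since $\Psi$ is even, the noise is symmetric and the mechanism is unbiased.

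Define $g(\mathcal D)\in\mathbb R^n$ by $g_{U+j}=\overline c_j/\lambda$ for $j\in[K]$, with value $0$ before this window and $\overline c_K/\lambda$ after it. For neighbours, the difference $\delta$ of these vectors is $\pm1/\lambda$ times the indicator of an interval. Thus $T_0(\delta)\le2/\lambda$ and $|\operatorname{av}(\delta)|\le1/\lambda$. By (5), a shift by $\delta$ changes $\Psi$ by at most $(2W+7)/\lambda=\varepsilon$. Lemma II.1 applies to $g(\mathcal D)+\eta$, and the release is a post-processing of this vector. Mixing over $(n,U)$ completes the proof. ∎

We can now state the main result.

**Theorem IV.2.** *For every dataset and every $j\in[K]$,*
$$\mathbb E\big(F^{\rm split}_j-F_j\big)^2\le\frac{L^3+O(L^2\log L)}{4N^2\varepsilon^2}.$$
*In particular,*
$$E_2(\mathbf F^{\rm split})\le\left(\frac14+o(1)\right)\frac{K(\log K)^3}{N^2\varepsilon^2}.$$
*The noise can be sampled exactly with an expected $O(K(\log K)^2)$ operations on real numbers.*

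*Proof.* Consider one trial in Step 1, and let $\mathcal A$ be the event of acceptance. Then
$$M\Pr[\mathcal A]=\mathbb E\min\{(n-K+1)_+,M\}\ge\mathbb E\left[n-K-\frac{n^2}M\right].$$
The inequality holds pointwise, as one sees by treating $n\le M$ and $n>M$ separately. Since $e^{\sqrt2W}=KL$, Lemma IV.2 gives $\mathbb E\,n=\Theta(KL)$ and $\mathbb E\,n^2/M=O(K)$. Therefore
$$M\Pr[\mathcal A]\ge(1-O(1/L))\,\mathbb E\,n.\tag{8}$$

For fixed $j$, different accepted values of $U$ give different indices $U+j\in[n]$. Hence
$$\mathbb E\big[(z_{U+j}-\operatorname{av}(z))^2\,\mathbf 1_{\mathcal A}\big]\le\frac1M\,\mathbb E\sum_{i\le n}(z_i-\operatorname{av}(z))^2\le\frac1M\,\mathbb E\sum_{i\le n}z_i^2 .$$
Divide by $\Pr[\mathcal A]$, apply (8) and Lemma IV.2, and add $\mathbb E\xi^2=2$. The accepted noise then satisfies
$$\mathbb E\,\eta_{U+j}^2\le\frac W{4\sqrt2}+O(1)=\frac L8+O(\log L).\tag{9}$$
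Multiplying by $\lambda^2/N^2=(2L^2+O(L\log L))/(N\varepsilon)^2$ gives the error bounds.

For the running time, note that segments evolve independently once they are created. A segment of height $\zeta$ splits after the time $\tau$ that solves $\zeta\tau+\tau^2/2=E$, where $E$ is a standard exponential variable. The Poisson points can be generated in order from exponential gaps. A depth-first simulation of one trial therefore takes $O(n)$ operations. By Wald's identity and (8), the expected total is $O(\mathbb E\,n/\Pr[\mathcal A])=O(M)$. ∎

Since $1/4<3/\pi^2$, Theorems III.1 and IV.2 give a strict separation.

**Corollary IV.1.** *For all sufficiently large $K$, and all $N$ and $\varepsilon$, the mechanism $\mathbf F^{\rm split}$ has smaller squared $\ell_2$-error than every Laplace matrix mechanism. The ratio of the two errors is at most $\pi^2/12+o(1)$.*

*Remark.* The same mechanism also satisfies
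$$\mathbb E\|\mathbf F^{\rm split}-\mathbf F\|_\infty\le\left(\frac12+o(1)\right)\frac{(\log K)^2}{N\varepsilon}.$$
Indeed, $|\eta_i|\le W/2+S(0)+|\operatorname{av}(z)|+|\xi|$ for every $i$. Given the process, a trial is accepted with probability at most $n/M$. By (8), Lemma IV.2 and the Cauchy–Schwarz inequality, $\mathbb E[S(0)\mid\mathcal A]=O(1)$. Since $n\operatorname{av}(z)^2\le\sum_iz_i^2$, we also have $\mathbb E[\operatorname{av}(z)^2\mid\mathcal A]=O(W)$. So $\mathbb E\|\eta\|_\infty\le W/2+O(\sqrt W)$, and multiplying by $\lambda/N$ gives the bound.

## V. A Discussion on Continual Counting

We now make a direct comparison with [8], in its own model. Bits $c_1,\dots,c_K$ arrive one at a time, and an estimate of $\overline c_j$ is due at time $j$. Neighbouring streams differ in one bit. The errors $\mathrm{MeanSE}$ and $\mathrm{MaxSE}$ are the average and the maximum over $j$ of the expected squared error, for the worst stream. Up to a factor $1+o(1)$, the bounds of [8, Thm. 1.1] are $0.0710\,(\log_2K)^3/\varepsilon^2$ and $0.0778\,(\log_2K)^3/\varepsilon^2$, respectively.

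**Corollary V.1.** *There is an $\varepsilon$-DP continual counting mechanism with*
$$\mathrm{MeanSE}\le\mathrm{MaxSE}\le\left(\frac1{16}+o(1)\right)\frac{(\log K)^3}{\varepsilon^2}.$$
*Every Laplace matrix mechanism for this problem has*
$$\mathrm{MeanSE}\ge\left(\frac3{4\pi^2}-o(1)\right)\frac{(\log K)^3}{\varepsilon^2}.$$
*In units of $(\log_2K)^3/\varepsilon^2$, these two constants are $0.0208\ldots$ and $0.0253\ldots$*

*Proof.* Draw the noise of Definition IV.2 in advance, set $\lambda=(W+4)/\varepsilon$, and release $\overline c_j+\lambda\eta_{U+j}$ at time $j$. In the proof of Proposition IV.1, the interval supporting $\delta$ now extends to the last index $n$. Hence $T_0(\delta)\le1/\lambda$, and $\Psi$ changes by at most $(W+4)/\lambda=\varepsilon$. The upper bound follows from (9).

A Laplace matrix mechanism in this model satisfies (1) with $\gamma=0$, and uses the sensitivity $\Delta_1=\max_a\sum_i|R_{ia}|\ge\Delta/2$. Its mean squared error is $2\Delta_1^2\|A\|_F^2/(K\varepsilon^2)$. The lower bound now follows from (2) and Theorem III.1. ∎

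## VI. Conclusion

Noise drawn from a random splitting tree releases an approximate CDF under pure DP with leading constant at most $1/4$. This improves on the optimal level-uniform tree by a factor of more than $11$, and on the factorization of [8] by a factor of about $3.4$. No Laplace matrix mechanism can attain this constant.

These comparisons are asymptotic in $K$, and we do not claim that $1/4$ is optimal among all mechanisms. Determining the optimal constant, and tuning the initial and final stages of the process for small $K$, are natural next questions.

## Appendix: Proof of Theorem III.1

We bound the error on each band of low frequencies, and then sum over the bands. Rescale $R$ and $A$ inversely so that $\Delta=2$; this does not change (2). Define
$$g_i=\frac1{2K^2}\sum_{a,b}|R_{ia}-R_{ib}|,\qquad\text{so that}\qquad\sum_ig_i\le1.$$

*1) Passing to frequencies.* Let $\omega=e^{2\pi\sqrt{-1}/K}$. For integers $f$ with $0<|f|<K/2$, set
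$$C_{if}=\frac1K\sum_aR_{ia}\omega^{fa},\qquad B_{fi}=(1-\omega^{-f})\sum_jA_{ji}\omega^{-fj},\qquad\sigma_f=\sum_i|B_{fi}|^2.$$
We have $(1-\omega^{-f})\sum_{j=a}^K\omega^{-fj}=\omega^{-fa}-\omega^{-f}$, and terms that are constant in $a$ vanish when summed against a nonzero frequency. So (1) gives $BC=I$. By Parseval's identity and the bound $|1-\omega^{-f}|\le2\pi|f|/K$,
$$\|A\|_F^2\ge\frac K{4\pi^2}\sum_f\frac{\sigma_f}{f^2}.\tag{10}$$

*2) Bounding one row on a band.* Assume $L>4$, and put $\rho=(1-4/L)^{-1}$. Fix an integer $m$ with $L\le m<K/2$. For $0<|f|\le m$, let $q_f=\sqrt{|f|}/Q_m$, where $Q_m=2\sum_{f=1}^m\sqrt f$. Then $\sum_fq_f=1$ and $q_f\le1/m$. We claim that
$$\sum_{0<|f|\le m}q_f|C_{if}|^2\le\rho^2g_i^2.\tag{11}$$

The square root of the left side is a seminorm of the $i$th row of $R$, and it vanishes on constant rows. Consider the indicator of a set of size $pK$. By taking complements, we may assume $p\le1/2$. Each Fourier coefficient has modulus at most $p$, and the squared moduli sum to $p$. The seminorm is therefore at most $\min\{p,\sqrt{p/m}\}$.

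If $p\le4/m$, the first term is at most $\rho\,p(1-p)$. Otherwise, the second term is at most $p/2\le p(1-p)$. In both cases the seminorm is at most $\rho\,p(1-p)$.

Up to a constant, a general row is the integral over $u$ of the indicators of the sets $\{a:R_{ia}>u\}$. If these sets have sizes $p_uK$, then $g_i=\int p_u(1-p_u)\,du$. The triangle inequality now proves (11).

*3) Counting dimensions.* Restrict the columns of $C$ and the rows of $B$ to the band $0<|f|\le m$, obtaining $C_m$ and $B_m$. Let $H$ be the orthogonal projection onto the column space of $C_m$, and put $B'=B_mH$. Since $B_mC_m=I$, we have $C_mB'=H$ and $\operatorname{tr}H=2m$. Moreover, row $f$ of $B'$ has squared norm at most $\sigma_f$.

Write $h_i=H_{ii}\in[0,1]$ and $b_i=\sum_f|B'_{fi}|^2/q_f$. Apply the Cauchy–Schwarz inequality to $h_i=\sum_fC_{if}B'_{fi}$. With (11), this gives $h_i^2\le\rho^2g_i^2b_i$. Define
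$$\phi(u)=\begin{cases}1,&0\le u\le1,\\ 2u^{-2}-u^{-4},&u>1.\end{cases}$$
For $u>0$, the maximum of $2h-h^2/u^2$ over $h\in[0,1]$ is $u^2\phi(u)$. Taking $u=Lmg_i$, we obtain
$$2h_i\le L^2m^2g_i^2\,\phi(Lmg_i)+\frac{\rho^2b_i}{L^2m^2}.$$
This also holds if $g_i=0$, since then $h_i=0$. Summing over $i$ and dividing by $m^2$ gives
$$\frac4m\le L^2\sum_ig_i^2\,\phi(Lmg_i)+\frac{\rho^2Q_m}{L^2m^4}\sum_{0<|f|\le m}\frac{\sigma_f}{\sqrt{|f|}}.\tag{12}$$

*4) Summing over bands.* Sum (12) over the integers $m$ with $L\le m<K/2$. The left side sums to $(4-o(1))L$.

The function $\phi$ is nonincreasing and has integral $8/3$. Hence $\sum_{m\ge1}\phi(Lmg_i)\le8/(3Lg_i)$ whenever $g_i>0$. The first term on the right thus sums to at most $\frac83L\sum_ig_i\le\frac83L$.

For the second term, $Q_m=(\frac43+O(1/m))\,m^{3/2}$. So, uniformly in $f$,
$$\sum_{m\ge\max\{|f|,L\}}\frac{Q_m}{m^4}\le\left(\frac89+o(1)\right)|f|^{-3/2}.$$
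Together these estimates give
$$\left(\frac43-o(1)\right)L\le\frac{8/9+o(1)}{L^2}\sum_f\frac{\sigma_f}{f^2},$$
that is, $\sum_f\sigma_f/f^2\ge(\frac32-o(1))L^3$. By (10), $\|A\|_F^2\ge(\frac3{8\pi^2}-o(1))KL^3$. Substituting this and $\Delta=2$ into (2) proves the theorem. ∎
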